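# Randomised Acceleration under Relative Gradient Errors: Complexity $\kappa^{1/2+\alpha^{\Theta(1)}}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient oracle has relative error $\alpha$ if its error is at most $\alpha$ times the norm of the gradient. For smooth strongly convex objectives with condition number $\kappa$, the best existing guarantee that we know of is $O(\sqrt\kappa+\alpha^2\kappa)$ calls per digit of accuracy, and the optimal dependence on $\alpha$ and $\kappa$ is an open problem. This paper shows that, as $\alpha\to0$, the optimal exponent of $\kappa$ for randomised methods is $\frac12+\alpha^{\Theta(1)}$. We give a method that needs $O(\kappa^{1/2+O(\alpha^{1/5})})$ expected calls per digit in every dimension, and complement it with a lower bound of $\Omega(\kappa^{1/2+\alpha/(2\pi)})$. The method attains the exact-gradient complexity $O(\sqrt\kappa\log\frac1\varepsilon)$ whenever $\alpha\le c(1+\ln\kappa)^{-9/2}$. Hence $\Theta(\log\log\kappa)$ bits of relative accuracy are necessary and sufficient for full acceleration. The method audits a small random fraction of its momentum updates by solving proximal problems. Its analysis yields an oracle for the Moreau envelope with the same error level as the oracle it is built from.

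## 1 Introduction

Gradients in large-scale learning are rounded, compressed, or obtained from inner solvers that are stopped early. The standard model for these effects (Polyak, 1987) provides a map $\hat g$ with
$$\|\hat g(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|\qquad\text{for all }x .$$
The error may be biased, discontinuous and chosen in the worst possible way.

For every fixed $\alpha<1$, gradient descent keeps its complexity $O(\kappa\log\frac1\varepsilon)$. Accelerated methods (Nesterov, 1983) are more delicate. Their momentum is a sum of many gradients that largely cancel, whereas the errors in those gradients need not cancel. Successive analyses have raised the error level that preserves the optimal complexity $O(\sqrt\kappa\log\frac1\varepsilon)$ from $\kappa^{-3/4}$ to $\kappa^{-1/2}$ and then to $\kappa^{-1/4}$. Each of these requires $\Omega(\log\kappa)$ bits of relative accuracy. Vasin et al. (2025) and Vasin and Gasnikov (2026) describe the optimal complexity as unresolved.

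An average of gradients can be checked by solving a proximal problem, but the check costs more than the iterations that produced the average. We show that it is enough to check rarely and at random. Our contributions are as follows.

- **The exponent at a fixed error level.** For all $\alpha$ below an absolute constant, $C\kappa^{1/2+C\alpha^{1/5}}\ln\frac1\varepsilon$ expected calls suffice (Theorem 4). Every randomised method has exponent at least $\frac12+\frac{\alpha}{2\pi}$ (Theorem 5).
- **The threshold for full acceleration.** The complexity $O(\sqrt\kappa\ln\frac1\varepsilon)$, with no further logarithmic factor, is attained for $\alpha\le c(1+\ln\kappa)^{-9/2}$ (Theorem 3). It requires $\alpha=O(1/\ln\kappa)$.
- **Random audits.** We prove a descent inequality for momentum with randomly sampled proximal corrections (Theorem 1). Each correction produces a negative term that pays for its own sampling variance.
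- **An oracle transformation that does not amplify the error.** We construct an oracle for the Moreau envelope whose error level equals that of the input oracle (Theorem 2). The construction can therefore be iterated any number of times.

## 2 Related work

### 2.1 Gradient methods with relative errors

Gannot (2022) and Vasin et al. (2023) obtain the accelerated rate for $\alpha\lesssim\kappa^{-3/4}$. Kornilov et al. (2023) reach $\alpha\lesssim\kappa^{-1/2}$ with restarts, and Vasin et al. (2025) reach the same level with a single loop. Closest to our upper bounds is the work of Gaucher et al. (2026), whose rate corresponds, in our normalisation, to $O(\sqrt\kappa+\alpha^2\kappa)$ calls per digit. Tyurin et al. (2026) report the analogous fourth-root threshold without strong convexity. At a fixed $\alpha$, the strongly convex guarantees above are linear in $\kappa$. These methods are deterministic, while our cost analysis depends on randomisation.

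Vasin and Gasnikov (2026) study lower bounds for this oracle through potential theory. Our lower bound is also of that kind. We include it to show that the upper bounds have the right form, and claim no priority for it. It combines classical estimates for polynomial iterations on complex spectra (Driscoll et al., 1998; Azizian et al., 2020) with the random rotation argument (Woodworth and Srebro, 2017; Carmon et al., 2020).

### 2.2 Proximal schemes and multilevel Monte Carlo

Acceleration through inexact proximal steps is developed by Monteiro and Svaiter (2013) and Lin et al. (2015). Our outer loop has the usual two-sequence form (Allen-Zhu and Orecchia, 2017). Its potential is modelled on those of the triple momentum method and the information-theoretic exact method (Van Scoy et al., 2018; Taylor and Drori, 2023).

Evaluating an expensive correction with a small probability is the principle of randomised multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). Asi et al. (2021) and Carmon et al. (2022) use it to debias approximate proximal points. Their estimators rely on a sequence of approximations that converges to the exact answer. No such sequence exists here, because repeated calls cannot remove the bias of the oracle. Our corrections instead replace one affine lower bound on the objective by another, whose slope is known with a small relative error.

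## 3 Preliminaries

### 3.1 General notations

The norm is Euclidean. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. A function is $L$-smooth if its gradient is $L$-Lipschitz. The objective $f:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, with minimum $f^*$ and $\kappa=L/\mu$.

### 3.2 Relative error setting

**Definition 1 (Relative error oracle).** An oracle of level $\alpha\in(0,1)$ returns a measurable function $\hat g$ of the query $x$ and a fresh independent random seed, such that
$$\mathbf E\|\hat g-\nabla f(x)\|^2\le\alpha^2\|\nabla f(x)\|^2\qquad\text{for all }x.$$

The model of the introduction is the special case that ignores the seed. The oracle may be chosen with knowledge of $f$ and of the algorithm, but it keeps no memory between calls.

Let $\mathcal C(\kappa,\alpha)$ be the infimum of all $T$ with the following property. For every dimension and every $\varepsilon\in(0,\frac12]$, some randomised algorithm that knows $\mu,L,\alpha$ makes at most $T\ln\frac1\varepsilon$ calls in expectation and returns $\hat x$ with
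$$\mathbf E f(\hat x)-f^*\le\varepsilon\,(f(x_0)-f^*),$$
for every objective, starting point $x_0$ and oracle of level $\alpha$.

### 3.3 Moreau envelopes

Let $h$ be convex and $1$-smooth. Put $h_0=h$ and $h_s(x)=\min_y\{h(y)+\|y-x\|^2/(2s)\}$ for $s>0$. We use three standard facts.

1. The function $h_s$ is convex and $\frac1{1+s}$-smooth, and has the same minimisers as $h$.
2. If $u=\nabla h_s(x)$, then $u=\nabla h(y)$ at the proximal point $y=x-su$.
3. If $h$ is $\mu$-strongly convex, then $h_s$ is $\frac{\mu}{1+s\mu}$-strongly convex.

### 3.4 Hinted oracles

An iterative solver leaves an error that depends on its starting guess. The next definition allows for this, and is the property that our recursion preserves.

**Definition 2 (Hinted oracle).** A hinted oracle of level $\alpha$ for a function $F$ takes a point $x$ and a hint $v\in\mathbb R^d$. Using a fresh seed, it returns a square-integrable $g$ with
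$$\mathbf E\|g-\nabla F(x)\|^2\le\alpha^2\,\mathbf E\big[\|g\|^2+\|g-v\|^2\big].\tag{1}$$

An oracle as in Definition 1 gives a hinted oracle of the same level through $g=\hat g/(1-\alpha^2)$, because
$$(1-\alpha^2)\big(\|g-u\|^2-\alpha^2\|g\|^2\big)=\|\hat g-u\|^2-\alpha^2\|u\|^2 .$$
A hinted oracle $O$ for $F$ gives one for $aF$, $a>0$, through $(x,v)\mapsto aO(x,v/a)$.

### 3.5 General assumptions and parameters

Fix an integer $J\ge20$ and set
$$\lambda=\frac1{4000J},\qquad K=\frac{1+\lambda}{2\lambda},\qquad\Lambda=50J,\qquad q=\frac{\lambda}{J^4\Lambda^2},\qquad\theta_0=\frac q{96J},$$
$$\alpha_J^2=\frac{\lambda\theta_0}2=\frac1{7.68\cdot10^{12}J^9}.$$
Thus $1\le K\le1/\lambda\le1/q$. For $0\le j\le J$, set
$$\gamma_j=\tfrac18(1-2000\lambda)^j\in[\tfrac1{16},\tfrac18],\qquad\eta_j=2\gamma_j(1+\lambda)(1-\lambda^2).$$
We have $\eta_j\le\frac14$ for $j\ge1$.

Up to and including Lemma 3, we make the following assumptions.

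1. The function $h$ is convex and $1$-smooth, and $O_0$ is a hinted oracle for $h$ of level $\alpha=\alpha_J$.
2. A centre $X$ and a proximal parameter $S\in[K^2,4^J]$ are given.

Let $u^*=\nabla h_S(X)$ and $y^*=X-Su^*$, and define
$$H(y)=h(y)-h(y^*)-\langle u^*,y-y^*\rangle .$$
This function is convex, $1$-smooth and nonnegative, with $H(y^*)=0$. The objects $u^*,y^*,H$ appear only in the analysis.

All queries below are affine functions of earlier answers, with bounded coefficients. By (1) and induction, all vectors that occur are square-integrable.

## 4 Momentum with random audits

### 4.1 Blocks

A block of level $j$ makes $2^j$ gradient steps from a point $x$ with initial velocity $p$. It consists of two blocks of level $j-1$ and an *audit*, which is a call to a hinted oracle $O_{s_j}$ of level $\alpha$ for $h_{s_j}$. Here $s_j$ is defined by
$$\frac{s_j}{1-s_j/S}=\frac{4^jK}{q}.\tag{2}$$
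We assume these oracles for now and construct them in Section 5.2. The hint $v$ is fixed throughout a block.

> **Algorithm 1.** $\mathrm{Block}(j,x,p)$, for given $S,X,v$. It returns $(x^+,G,r)$.
>
> 1. If $j=0$, set $r=O_0(x+p,v)-v$ and return $(x+p-r,\ r,\ r)$.
> 2. $(x_1,G_1,r_1)\gets\mathrm{Block}(j-1,\ x,\ p)$.
> 3. $(x_2,G_2,r_2)\gets\mathrm{Block}(j-1,\ x_1,\ p-\eta_jG_1)$.
> 4. Set $\bar r=\frac{1-\lambda}2r_1+\frac{1+\lambda}2r_2$ and $t=x+2^jKp$.
> 5. **Audit:** $r_{\rm a}=O_{s_j}\big(t+\frac{s_j}S(X-t)+s_j\bar r,\ v\big)-v$.
> 6. Draw an independent $\xi\sim\mathrm{Bernoulli}(q)$ and set $G=(1-\lambda)G_1+(1+\lambda)G_2+\frac\xi q\,2^{j-1}(r_{\rm a}-\bar r)$.
> 7. Return $\big(x_2,\ G,\ \frac12(\bar r+r_{\rm a})\big)$.

**Lazy evaluation.** The outer loop uses only $x^+$ and $G$ from the root block. We therefore postpone steps 4 and 5 and the computation of $r$. When a coin shows $\xi=1$, we evaluate all missing audits in that block's subtree, from the bottom up, and store the answers. An audit is executed only if its own coin or the coin of an ancestor equals $1$, which has probability at most $qJ$.

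Assign a seed to every potential call in advance. Since the oracles have no memory, the lazy and the full executions then return the same $x^+$ and $G$. We analyse the full execution and count the calls of the lazy one.

### 4.2 Tangents and the audit inequality

Consider one call $\iota$, at a leaf or in an audit. Let $g_\iota$ be its answer and $y_\iota$ its proximal point, which at a leaf is the query itself. Define
$$r_\iota=g_\iota-v,\qquad w_\iota=\nabla H(y_\iota),\qquad e_\iota=r_\iota-w_\iota,\qquad\ell_\iota(\cdot)=H(y_\iota)+\langle w_\iota,\cdot-y_\iota\rangle .$$
The exact answer to the call would be $u^*+w_\iota$.

Each block carries deterministic probability weights on its calls. A leaf gives weight $1$ to its call. A larger block gives weight $\frac12$ to its audit, and multiplies the weights of its first and second children by $\frac{1-\lambda}4$ and $\frac{1+\lambda}4$. The output $r$ is the weighted mean of the $r_\iota$. Let $w,e,\ell,\mathcal R,\mathcal E$ be the weighted means of
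$$w_\iota,\qquad e_\iota,\qquad\ell_\iota,\qquad\|r_\iota\|^2,\qquad\|e_\iota\|^2-\tfrac2S\ell_\iota(y^*),$$
respectively. Then $\ell$ is an affine minorant of $H$ with slope $w=r-e$. Since $\ell_\iota(y^*)\le0$, we also have $\mathcal E\ge\|e\|^2$.

Subscripts $1$, $2$ and ${\rm a}$ refer to the two children and the audit. A bar on one of these means denotes the mixture of the children with weights $\frac{1-\lambda}2,\frac{1+\lambda}2$. For example, $\mathcal E=\frac12(\bar{\mathcal E}+\mathcal E_{\rm a})$.

The next lemma shows that a large correction improves the minorant at the look-ahead point $t$.

**Lemma 1 (Audit inequality).** In a block of level $j\ge1$, the correction $\Delta=r_{\rm a}-\bar r$ satisfies
$$\bar\ell(t)-\ell_{\rm a}(t)\le\frac{4^jK}q\Big(\mathcal E-\tfrac14\|\Delta\|^2\Big).$$

**Proof.** Write $s=s_j$, $t'=(1-\frac sS)t+\frac sSy^*$ and $A=w_{\rm a}-\bar r=\Delta-e_{\rm a}$. Since $X=y^*+Su^*$, the proximal point of the audit is
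$$y_{\rm a}=t+\tfrac sS(X-t)+s\bar r-s(u^*+w_{\rm a})=t'-sA .$$
We have $\bar\ell(y_{\rm a})\le H(y_{\rm a})=\ell_{\rm a}(y_{\rm a})$ and $\bar w-w_{\rm a}=-\bar e-A$. Therefore
$$(\bar\ell-\ell_{\rm a})(t')\le s\langle-\bar e-A,A\rangle\le\tfrac s2\big(\|\bar e\|^2-\|A\|^2\big)\le s\big(\tfrac12\|\bar e\|^2+\tfrac12\|e_{\rm a}\|^2-\tfrac14\|\Delta\|^2\big).$$
Expand the affine function on the left at $t$ and $y^*$. Using $\ell_{\rm a}(y^*)\le0$ and Jensen's inequality, we obtain
$$(1-\tfrac sS)(\bar\ell-\ell_{\rm a})(t)\le s\big(\tfrac12\bar{\mathcal E}+\tfrac12\mathcal E_{\rm a}-\tfrac14\|\Delta\|^2\big).$$
The claim follows from (2). $\square$

### 4.3 The block inequality

For a block of length $m=2^j$, define the sampling noise, the deviation from straight motion and the initial gap of the minorant by
$$N=G-mr,\qquad W=x+mp-x^+,\qquad D=H(x)-\ell(x)\ge0 .$$
We track the two quantities
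$$\Psi=H(x^+)-H(x)+\frac DK-m\langle w,p\rangle=H(x^+)-H(x)-\frac{\ell(x+mKp)-H(x)}K,\tag{3}$$
$$Q=\|G\|^2+\|N\|^2+\lambda m^2\mathcal R+\lambda\frac{\|W\|^2}{m^2}.$$

**Theorem 1 (Block inequality).** Let $M_0=1$ and $M_j=M_{j-1}/(1-\lambda)+1/q$. For $0\le j\le J$ and all $x,p,v$, we have $\mathbf EN=0$ and
$$\mathbf E[\Psi+\gamma_jQ]\le M_j4^j\,\mathbf E\,\mathcal E .$$
Moreover, $M_j\le3J/q$.

**Proof.** The last claim follows from $M_j\le(j+1)/(q(1-\lambda)^j)$. We prove the others by induction on $j$.

**Step 1: Leaves.** Here $N=0$ and $G=W=r$, so $Q=(1+2\lambda)\|r\|^2$. Also $H(x+p)=H(x)-D+\langle w,p\rangle$. Smoothness and $K\ge1$ give
$$\Psi\le H(x^+)-H(x+p)\le-\langle w,r\rangle+\tfrac12\|r\|^2\le-\tfrac14\|r\|^2+\|e\|^2 .$$
This proves the case $j=0$.

Now let $j\ge1$. In the rest of the proof $m=2^{j-1}$ is the length of each *child*. Put $\gamma=\gamma_{j-1}$, $\eta=\eta_j$ and
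$$Y=\|G_1\|^2+\|G_2\|^2+\|N_1\|^2+\|N_2\|^2 .$$
The induction hypothesis applies to the second child conditionally on the first. In particular, $\mathbf E\langle G_1,N_2\rangle=\mathbf E\langle N_1,N_2\rangle=0$.

**Step 2: Concatenation.** Let $\bar\Psi$ be the parent's quantity (3) with $\bar\ell$ in place of $\ell$. We have
$$H(x)-\ell_2(x)=D_2+H(x)-H(x_1)+\langle w_2,mp-W_1\rangle .$$
Since $\frac{1+\lambda}{2K}=\lambda$, substitution gives
$$\begin{aligned}\bar\Psi={}&(1-\lambda)\Big[H(x_1)-H(x)+\frac{D_1}{2K}-m\langle w_1,p\rangle\Big]\\&+\Big[H(x_2)-H(x_1)+\frac{(1+\lambda)D_2}{2K}-m\langle w_2,p\rangle\Big]-\lambda\langle w_2,W_1\rangle .\end{aligned}$$
The second child has velocity $p-\eta G_1$, and $D_1,D_2\ge0$. Hence
$$\bar\Psi\le(1-\lambda)\Psi_1+\Psi_2-\eta m\langle w_2,G_1\rangle-\lambda\langle w_2,W_1\rangle .$$
Now use $mw_2=G_2-N_2-me_2$. Young's inequality, with $\eta\le\frac14$ and $\gamma\ge\frac1{16}$, gives
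$$\eta m\langle e_2,G_1\rangle\le\lambda Y+\frac{m^2\mathcal E_2}{64\lambda},$$
$$-\lambda\langle w_2,W_1\rangle\le\frac{\gamma\lambda}8\frac{\|W_1\|^2}{m^2}+\frac{2\lambda}{\gamma}m^2\|w_2\|^2\le\frac{\gamma\lambda}8\frac{\|W_1\|^2}{m^2}+96\lambda\,(Y+m^2\mathcal E_2).$$
Since $96\lambda+\frac1{64\lambda}\le\frac1{2q}$ and $\mathcal E_2\le4\mathcal E$, we conclude that
$$\mathbf E\bar\Psi\le\mathbf E\Big[(1-\lambda)\Psi_1+\Psi_2-\eta\langle G_1,G_2\rangle+97\lambda Y+\frac{\gamma\lambda}8\frac{\|W_1\|^2}{m^2}+\frac{2m^2}q\mathcal E\Big].\tag{4}$$

**Step 3: The audit.** By the second form of (3) and Lemma 1,
$$\Psi-\bar\Psi=\frac{\bar\ell(t)-\ell_{\rm a}(t)}{2K}\le\frac{2m^2}q\mathcal E-\frac{m^2}{2q}\|\Delta\|^2 .\tag{5}$$

**Step 4: Second moments.** Put $G'=(1-\lambda)G_1+(1+\lambda)G_2$, and define $N'$ in the same way. Then
$$G=G'+\tfrac\xi qm\Delta,\qquad N=N'+(\tfrac\xi q-1)m\Delta,$$
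$$2m\bar r=G'-N',\qquad W=W_1+W_2+\eta mG_1 .$$
The coin $\xi$ is independent of $(G',N',\Delta)$. Thus $\mathbf EN=0$, and
$$\begin{aligned}
\mathbf E\|G\|^2&\le(1+\lambda)\mathbf E\|G'\|^2+\big(\tfrac1\lambda+\tfrac1q\big)m^2\mathbf E\|\Delta\|^2,\\
\mathbf E\|N\|^2&\le(1+\lambda)^2\,\mathbf E\big[\|N_1\|^2+\|N_2\|^2\big]+\tfrac1qm^2\mathbf E\|\Delta\|^2,\\
4m^2\mathcal R&=2m^2\bar{\mathcal R}+2m^2\|\bar r+\Delta\|^2\le(1+\lambda)m^2(\mathcal R_1+\mathcal R_2)+5Y+4m^2\|\Delta\|^2,\\
\frac{\|W\|^2}{4m^2}&\le\frac34\cdot\frac{\|W_1\|^2+\|W_2\|^2}{m^2}+Y .
\end{aligned}$$
The cross term in $(1+\lambda)\|G'\|^2$ equals $(\eta/\gamma_j)\langle G_1,G_2\rangle$. Also $(1+\lambda)^3+6\lambda\le1+10\lambda$ and $\frac1\lambda+\frac2q+4\lambda\le\frac4q$. Therefore
$$\begin{aligned}\mathbf EQ\le\mathbf E\Big[&(1+10\lambda)Y+\frac\eta{\gamma_j}\langle G_1,G_2\rangle+(1+\lambda)\lambda m^2(\mathcal R_1+\mathcal R_2)\\&+\frac{3\lambda}4\cdot\frac{\|W_1\|^2+\|W_2\|^2}{m^2}+\frac{4m^2}q\|\Delta\|^2\Big].\end{aligned}\tag{6}$$

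**Step 5: Collecting terms.** Add (4), the expectation of (5), and $\gamma_j$ times (6). The terms in $\langle G_1,G_2\rangle$ cancel. The coefficient of $\|\Delta\|^2$ is nonpositive because $\gamma_j\le\frac18$. Since $\gamma_j=(1-2000\lambda)\gamma$ and $97\le1552\gamma$, each of the numbers
$$\gamma_j(1+10\lambda)+97\lambda,\qquad\gamma_j(1+\lambda),\qquad\tfrac34\gamma_j+\tfrac18\gamma$$
is at most $(1-\lambda)\gamma$. It follows that
$$\mathbf E[\Psi+\gamma_jQ]\le(1-\lambda)\mathbf E[\Psi_1+\gamma Q_1]+\mathbf E[\Psi_2+\gamma Q_2]+\frac{4m^2}q\mathbf E\,\mathcal E .$$
Apply the induction hypothesis and $\mathcal E_1+\mathcal E_2\le4\mathcal E/(1-\lambda)$. The right side is then at most $4m^2M_j\,\mathbf E\,\mathcal E$. $\square$

## 5 Complexity analysis

We now use a block in place of the gradient step of an accelerated method. One contraction estimate gives both the audit oracles and the minimisation guarantees.

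### 5.1 The outer loop

Let $m=2^j$ be the largest power of two with $m\le\max\{1,4\theta_0\sqrt S\}$, and put $\theta=m/(4\sqrt S)$. Then $j\le J$ and $\theta>\theta_0/2$. If $m\ge2$ then $\theta\le\theta_0$, and if $m=1$ then $\theta\le1/(4K)$. In both cases,
$$\theta\le\lambda/2\le1/K,\qquad32\theta M_j\le1,\qquad\alpha^2\le\lambda\theta .\tag{7}$$

> **Algorithm 2.** $\mathrm{Outer}(S,X,v,n)$.
>
> 1. Set $v_0=v$ and $x_0=X-Sv$. Write $z_k=X-Sv_k$ throughout.
> 2. For $k=0,\dots,n-1$:
>    - obtain $x_{k+1}$ and $G$ from $\mathrm{Block}\big(j,\ x_k,\ \theta(z_k-x_k)/m\big)$ with hint $v_k$;
>    - set $v_{k+1}=v_k+\theta G/m$.
> 3. Return $x_n$ and $g=v+(v_n-v)/(1-\Pi)$, where $\Pi=(1-\theta)^n$.

Define
$$P(v)=\|v-u^*\|^2-\alpha^2\|v\|^2,\qquad\Phi_k=P(v_k)+\frac2SH(x_k)+\frac\theta{2S^2}\|z_k-x_k\|^2 .$$
The potential may be negative. It measures the error in excess of what Definition 2 allows.

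**Lemma 2 (Contraction).** For every $n$, we have $\mathbf E\Phi_n\le(1-\theta)^n\Phi_0$.

**Proof.** Condition on the state at iteration $k$, drop that index, and mark the next state by $+$.

**Step 1: The gradient estimate.** Put $b=v-u^*=-(z-y^*)/S$. For a call $\iota$ we have $g_\iota-u^*=b+r_\iota$, and its error is $g_\iota-u^*-w_\iota=b+e_\iota$. The seed of the call is independent of its input, so (1) gives
$$\mathbf EP(g_\iota)\le\mathbf E\big[\|b+r_\iota\|^2-\|b+e_\iota\|^2+\alpha^2\|r_\iota\|^2\big]=\mathbf E\big[2\langle b,w_\iota\rangle-\|e_\iota\|^2+(1+\alpha^2)\|r_\iota\|^2\big].$$
We also have the identities
$$\langle\nabla P(v),r_\iota\rangle=P(g_\iota)-P(v)-(1-\alpha^2)\|r_\iota\|^2,\qquad2\langle b,w_\iota\rangle=-\tfrac2S\big(\ell_\iota(z)-\ell_\iota(y^*)\big).$$
Averaging with the weights of the block yields
$$\mathbf E\langle\nabla P(v),r\rangle\le-P(v)+\mathbf E\big[-\tfrac2S\ell(z)-\mathcal E+2\alpha^2\mathcal R\big].$$
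By Theorem 1, $\mathbf EG=m\,\mathbf Er$. Expanding the quadratic $P$ and using (7), we obtain
$$\mathbf EP(v^+)\le(1-\theta)P(v)+\mathbf E\Big[-\frac{2\theta}S\ell(z)-\theta\mathcal E+2\theta^2\lambda\mathcal R+\frac{\theta^2}{m^2}\|G\|^2\Big].\tag{8}$$

**Step 2: The function value.** Since $mp=\theta(z-x)$ and $\theta\le1/K$, equation (3) gives
$$H(x^+)\le(1-\theta)H(x)+\theta\ell(z)+\Psi .$$
Multiply by $2/S=32\theta^2/m^2$. Theorem 1 and (7) then give
$$\frac2S\mathbf EH(x^+)\le(1-\theta)\frac2SH(x)+\mathbf E\Big[\frac{2\theta}S\ell(z)+\theta\mathcal E-\frac{2\theta^2}{m^2}Q\Big].\tag{9}$$

**Step 3: The distance between the sequences.** We have $z^+-x^+=(1-\theta)(z-x)-S\theta G/m+W$. Convexity of the squared norm gives
$$\frac\theta{2S^2}\|z^+-x^+\|^2\le(1-\theta)\frac\theta{2S^2}\|z-x\|^2+\frac{\theta^2}{m^2}\|G\|^2+\frac{\|W\|^2}{S^2}.\tag{10}$$
By (7), $1/S^2=256\theta^4/m^4\le2\theta^2\lambda/m^4$.

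Add (8), (9) and the expectation of (10). The terms in $\ell(z)$ and $\mathcal E$ cancel, and those in $\mathcal R$, $G$ and $W$ sum to at most $2\theta^2Q/m^2$. Thus $\mathbf E\Phi^+\le(1-\theta)\Phi$. $\square$

### 5.2 An oracle for the Moreau envelope

**Theorem 2 (Envelope oracle with the same error level).** For every $S\in[K^2,4^J]$ there is a hinted oracle $O_S$ for $h_S$ of level $\alpha_J$. On every input it makes at most $\Lambda\sqrt S$ calls to $O_0$ in expectation.

**Proof.** Let $O_S(X,v)$ be the output $g$ of Algorithm 2 with $n=\lceil\theta^{-1}\ln(8S/\alpha^2)\rceil$. We use induction on $\lfloor\log_2S\rfloor$.

**Step 1: The recursion is well founded.** If $m=1$, there are no audits. Otherwise, for $1\le i\le j$,
$$\frac{4K}q\le\frac{4^iK}q\le\frac{16KS\theta_0^2}q\le\frac S2 .$$
By (2), $K^2\le s_i\le S/2$. The induction hypothesis therefore supplies every $O_{s_i}$.

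**Step 2: The error level.** We have $\Pi\le\alpha^2/(8S)\le\theta/(8S)$. A nonnegative $1$-smooth function satisfies $\|\nabla H\|^2\le2H$, and hence $H(y)\le2H(y')+\|y-y'\|^2$ for all $y,y'$. Since $x_0=z_0$, this gives
$$\frac2SH(x_0)\le\frac4SH(x_n)+\frac4S\|z_n-x_n\|^2+4S\|v_n-v\|^2 .$$
Insert the expectation of this bound into $\mathbf E\Phi_n\le\Pi\big(P(v)+\frac2SH(x_0)\big)$. By the choice of $\Pi$, the first two terms are absorbed by $\Phi_n$. What remains is
$$\mathbf EP(v_n)\le\Pi P(v)+4\Pi S\,\mathbf E\|v_n-v\|^2 .$$
On the other hand, $v_n=\Pi v+(1-\Pi)g$, so
$$P(v_n)=\Pi P(v)+(1-\Pi)P(g)-\Pi(1-\Pi)(1-\alpha^2)\|g-v\|^2 .$$
The terms $\Pi P(v)$ cancel, and we obtain
$$\mathbf EP(g)\le\Pi(1+4S)\,\mathbf E\|g-v\|^2\le\alpha^2\,\mathbf E\|g-v\|^2 .$$
This is (1) for $h_S$.

**Step 3: The cost.** A block has $m$ leaves and $m/2^i$ audits of level $i$. Each audit is executed with probability at most $qJ$, independently of its seed. Its expected cost is at most $\Lambda\sqrt{s_i}\le\Lambda2^i\sqrt{K/q}$. The expected cost of a block is therefore at most
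$$m+\sum_{i=1}^j\frac m{2^i}\,qJ\,\Lambda2^i\sqrt{K/q}\le m\big(1+J^2\Lambda\sqrt{qK}\big)\le2m .\tag{11}$$
For $J\ge20$, we have $1+\ln(8S/\alpha^2)\le33+J\ln4+9\ln J\le5J$. The expected total is thus at most $2mn\le40J\sqrt S\le\Lambda\sqrt S$. $\square$

**Remark 1.** Randomisation is needed for (11). The audits are so rare that their overhead $\Lambda$ does not multiply from one level of the recursion to the next. The price of a small $q$ is a large $M_j$, which restricts $\alpha$ and the block length. It does not change the ratio $m/\theta=4\sqrt S$ that governs the running time.

### 5.3 Full acceleration at a polylogarithmic error level

**Lemma 3 (Halving the gap).** Let $h$ also be $\frac1\kappa$-strongly convex, with minimum $h^*$ and $4\kappa\le4^J$. Run Algorithm 2 with $S=\max\{4\kappa,K^2\}$, $v=0$ and $n=\lceil3/\theta\rceil$. Then
$$\mathbf Eh(x_n)-h^*\le\tfrac12\big(h(X)-h^*\big),$$
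and the expected number of calls to $O_0$ is at most $64\sqrt\kappa+32K$.

**Proof.** Since $J\ge20$, we have $K^2\le4^J$, so $S$ is admissible. By (11), the cost is at most $2mn\le32\sqrt S$.

Put $\delta=h(X)-h^*$. From $0\le H(X)=h(X)-h(y^*)-S\|u^*\|^2$, we get $S\|u^*\|^2\le\delta$ and $\Phi_0\le2\delta/S$. Also
$$\min P=-\frac{\alpha^2}{1-\alpha^2}\|u^*\|^2\ge-\frac{2\alpha^2\delta}S .$$
Lemma 2 now gives $\mathbf EH(x_n)\le(\exp(-3)+\alpha^2)\delta\le\delta/8$.

Strong convexity gives
$$h(y^*)-h^*\le\tfrac\kappa2\|u^*\|^2,\qquad\langle u^*,x_n-y^*\rangle\le\tfrac\kappa2\|u^*\|^2+H(x_n).$$
Hence $h(x_n)-h^*\le2H(x_n)+\kappa\|u^*\|^2\le2H(x_n)+\delta/4$. Take expectations. $\square$

**Theorem 3 (Full acceleration).** If $\alpha\le c(1+\ln\kappa)^{-9/2}$, then $\mathcal C(\kappa,\alpha)\le C\sqrt\kappa$.

**Proof.** Take $h=f/L$ and $J=\max\{20,\lceil\log_4(4\kappa)\rceil\}$. For small enough $c$ we have $\alpha\le\alpha_J$, so the given oracle also has level $\alpha_J$. Section 3.4 turns it into a hinted oracle. Apply Lemma 3 for $\lceil\log_2\frac1\varepsilon\rceil$ rounds, each centred at the previous output. Since $K=O(1+\ln\kappa)$, each round costs $O(\sqrt\kappa)$. $\square$

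### 5.4 The exponent at a fixed error level

For fixed $\alpha$ and large $\kappa$, we iterate Theorem 2 until Lemma 3 applies.

**Theorem 4 (Upper bound on the exponent).** For all $0<\alpha\le\alpha_{20}$ and $\kappa\ge1$,
$$\mathcal C(\kappa,\alpha)\le C\,\kappa^{1/2+C\alpha^{1/5}} .$$

**Proof.** Let $J\ge20$ be the largest integer with $\alpha_J\ge\alpha$, so that $J\ge c\alpha^{-2/9}$. Put $\sigma=4^J$. If $4\kappa\le\sigma$, the proof of Theorem 3 applies. Assume $4\kappa>\sigma$, and define
$$h^{(0)}=f/L,\qquad h^{(i+1)}=(1+\sigma)\,(h^{(i)})_\sigma .$$
These functions are $1$-smooth and share the minimiser $x^*$ of $f$. By Section 3.3, $h^{(i)}$ is $1/\kappa_i$-strongly convex, where
$$\kappa_i-1=\frac{\kappa-1}{(1+\sigma)^i}.$$
By Theorem 2, induction and rescaling, $h^{(i)}$ has a hinted oracle of level $\alpha_J$. Each call to it costs at most $(\Lambda\sqrt\sigma)^i$ original calls in expectation.

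Let $k\ge1$ be the least index with $4\kappa_k\le\sigma$. Since $\kappa_{k-1}>\sigma/4$, we have $\kappa_k-1\ge\frac15$. Consequently,
$$\kappa_k\sigma^k\le6\kappa,\qquad k\le\frac{\log_4(6\kappa)}J,\qquad\ln\kappa\le CJk .$$
One round of Lemma 3 for $h^{(k)}$ therefore costs at most
$$(64\sqrt{\kappa_k}+32K)(\Lambda\sqrt\sigma)^k\le CJ\Lambda^k\sqrt\kappa .$$

The optimality gaps of $h^{(0)}$ and $h^{(k)}$ at any $x$ both lie between $\frac1{2\kappa}\|x-x^*\|^2$ and $\frac12\|x-x^*\|^2$. Hence $\lceil\log_2(\kappa^2/\varepsilon)\rceil$ rounds give the required accuracy for $f$. It follows that
$$\mathcal C(\kappa,\alpha)\le CJ^2k\,\Lambda^k\sqrt\kappa\le(CJ^3)^k\sqrt\kappa\le C\kappa^{1/2+C(\ln J)/J}.$$
Finally, $(\ln J)/J\le CJ^{-9/10}\le C\alpha^{1/5}$. $\square$

### 5.5 Lower bound

**Theorem 5 (Lower bound on the exponent).** For $\alpha\in(0,1)$ and $\kappa\ge17$,
$$\mathcal C(\kappa,\alpha)\ge\frac1{72}\,\kappa^{\pi/(2\pi-2\arcsin\alpha)}\ge\frac1{72}\,\kappa^{1/2+\alpha/(2\pi)} .$$
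This holds even for quadratic objectives and oracles that are deterministic functions of the query.

**Proof.** See Appendix A. $\square$

**Corollary 1.** The exponent $p(\alpha)=\limsup_{\kappa\to\infty}\ln\mathcal C(\kappa,\alpha)/\ln\kappa$ satisfies
$$\frac\alpha{2\pi}\le p(\alpha)-\frac12\le C\alpha^{1/5}\qquad(0<\alpha\le\alpha_{20}).$$
As $\kappa\to\infty$, the bound $\mathcal C(\kappa,2^{-b})=O(\sqrt\kappa)$ holds for $b\ge\frac92\log_2\ln\kappa+C$, and requires $b\ge\log_2\ln\kappa-O(1)$.

**Proof.** Combine Theorems 3, 4 and 5. $\square$

## 6 Limitations

The excess exponent is shown to be polynomial in $\alpha$, but the power is not determined: our bounds have powers $1$ and $\frac15$. The constants are not optimised, and $\alpha_{20}$ is about $5\cdot10^{-13}$. The results therefore describe asymptotic complexity and do not provide a practical optimiser.

The guarantees hold in expectation, and we claim nothing for deterministic methods. Lazy evaluation requires that an answer does not depend on when it is requested. The analysis covers every fixed inexact gradient map, but not an adversary that adapts its errors to the query history, such as the Byzantine adversary of Gaucher et al. (2026).

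## 7 Conclusion

This paper studies the cost of relative gradient errors in smooth strongly convex minimisation. For randomised methods, a small error level $\alpha$ raises the optimal exponent of the condition number from $\frac12$ to $\frac12+\alpha^{\Theta(1)}$. The largest error level that preserves the exact-gradient complexity is inverse polylogarithmic in $\kappa$. Both upper bounds follow from momentum with random audits and from an envelope oracle that preserves the error level.

## Appendix A. Proof of Theorem 5

The notation in this appendix is independent of Sections 4 and 5. Put
$$\beta=2-\tfrac2\pi\arcsin\alpha\in(1,2),\qquad\mu=\frac4{\kappa-1}\le\frac14 .$$
Choose $\rho\in(0,1)$ with $(1-\rho)^\beta/\rho=\mu$. Then $1-\rho\le\mu^{1/\beta}\le\frac12$, so
$$\ln(1/\rho)\le2\mu^{1/\beta}\le9\kappa^{-1/\beta}.\tag{12}$$
Fix a budget of $N$ calls.

**Step 1: A spectrum in a sector.** Let $b(w)=-(1-w)^\beta/w$. For $w=e^{it}$ with $0<t<2\pi$, we have $|b(w)|\le4$ and $\arg b(w)=(1-\frac\beta2)(\pi-t)$. Thus $|\arg b(w)|\le\arcsin\alpha$. The compact curve $\mathcal Z=\{\mu+b(w):|w|=1\}$ lies strictly inside this sector. For some $\alpha'<\alpha$, every $\zeta\in\mathcal Z$ therefore satisfies
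$$|\operatorname{Im}\zeta|\le\alpha'|\zeta|,\qquad\mu\le\operatorname{Re}\zeta\le\mu+4=\kappa\mu .$$

Let $\nu$ be the image under $\mu+b$ of the Poisson measure of the unit circle at $\rho$. Let $p$ be a polynomial of degree at most $k$ with $p(0)=1$. The function $w^kp(\mu+b(w))$ is analytic in the disc, continuous on its closure, and equal to $\rho^k$ at $w=\rho$. Poisson's formula and Jensen's inequality give
$$\int|p|^2\,d\nu\ge\rho^{2k}.\tag{13}$$
By Carathéodory's theorem, we can replace $\nu$ by a probability measure on finitely many points $\zeta_1,\dots,\zeta_M\in\mathcal Z$ with the same moments $\int\zeta^a\bar\zeta^{a'}d\nu$ for $0\le a,a'\le N$. Then (13) still holds for $k\le N$.

**Step 2: The objective.** Regard $\mathbb C^M$ as a real space of dimension $n=2M$. Set
$$B=\operatorname{diag}(\zeta_i),\qquad A=\operatorname{diag}(\operatorname{Re}\zeta_i),\qquad x^\circ=\big(\sqrt{\nu(\zeta_i)}\big)_i ,$$
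so that $\|x^\circ\|=1$. Let $V_k=\operatorname{span}_{\mathbb R}\{Bx^\circ,\dots,B^kx^\circ\}$.

By (13), $\operatorname{dist}(x^\circ,V_k)\ge\rho^k$ for $k\le N$. The spaces $V_0,\dots,V_{N+1}$ are strictly increasing, because a $B$-invariant subspace containing $Bx^\circ$ also contains $x^\circ$. Choose an orthonormal basis whose first $k$ vectors span $V_k$ for $k\le N+1$. Let $P_k$ be the projection onto the first $k$ basis vectors.

Let $U$ be a uniformly random linear isometry into $\mathbb R^d$, and let $U_1,\dots,U_n$ be the images of the basis vectors. Define
$$f_U(x)=\tfrac12\big\langle x-Ux^\circ,\ (\mu I+U(A-\mu I)U^\top)(x-Ux^\circ)\big\rangle,$$
$$\Gamma_k(x)=\mu x+U(B-\mu I)P_kU^\top x-UBx^\circ,\qquad\Gamma=\Gamma_n .$$
The function $f_U$ is $\mu$-strongly convex and $\kappa\mu$-smooth. Since $\Gamma(x)=(\mu I+U(B-\mu I)U^\top)(x-Ux^\circ)$, Step 1 gives
$$\|\Gamma(x)-\nabla f_U(x)\|\le\alpha'\|\Gamma(x)\|,\qquad\|\Gamma(x)\|\ge\mu\|x-Ux^\circ\| .\tag{14}$$
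For $k\le N$, the map $\Gamma_k$ depends only on $U_1,\dots,U_{k+1}$.

**Step 3: The oracle.** For a small $\delta>0$, let $k(x)$ be the largest $i$ with $|\langle U_i,x\rangle|>\delta\|x\|$, or $0$ if there is none. Put $g(x)=\Gamma_{k(x)}(x)$ if this vector satisfies $\|g-\nabla f_U(x)\|\le\alpha\|g\|$, and $g(x)=\Gamma(x)$ otherwise. By the identity in Section 3.4, $\hat g=(1-\alpha^2)g$ is a deterministic oracle of level $\alpha$.

Suppose that $k=k(x)\le N$, and write $R=\|x-Ux^\circ\|$. Then $\|(I-P_k)U^\top x\|\le\delta\sqrt n\,\|x\|$ and $\|x\|\le1+R$, so $R\ge\rho^N-\delta\sqrt n(1+R)$. For small $\delta$, this gives
$$R\ge\rho^N/2 .\tag{15}$$
It follows that $\|x\|\le3\rho^{-N}R$, and so
$$\|\Gamma_k(x)-\Gamma(x)\|\le4\delta\sqrt n\,\|x\|\le12\delta\sqrt n\,\rho^{-N}\mu^{-1}\|\Gamma(x)\| .$$
Since $\alpha'<\alpha$ in (14), we can fix $\delta$, independently of $d$, such that $g(x)=\Gamma_{k(x)}(x)$ whenever $k(x)\le N$.

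**Step 4: Each call reveals at most one direction.** Start the algorithm at $0$. Let $x_0,x_1,\dots$ be its queries, and count its output as the last query. Consider an auxiliary run in which query $t$ is answered by $(1-\alpha^2)\Gamma_k(x_t)$, with $k$ computed as in Step 3 but from the indices $i\le t$ only.

In this run, $x_t$ depends only on the algorithm's seed and $U_1,\dots,U_t$. Conditionally on these, each $U_i$ with $i>t$ is uniform on the unit sphere of a $(d-t)$-dimensional space. By Markov's inequality and a union bound, the event
$$|\langle U_i,x_t\rangle|\le\delta\|x_t\|\qquad\text{for all }t\le N\text{ and }i>t$$
fails with probability at most $n(N+1)/(\delta^2(d-N))$. This is at most $\frac14$ for large $d$. On this event $k(x_t)\le t$ for all $t\le N$. By induction and Step 3, the auxiliary and true runs then agree, and (15) holds for each of these queries.

**Step 5: Conclusion.** Suppose that the algorithm reaches accuracy $\varepsilon$ with at most $T\ln\frac1\varepsilon$ expected calls. Take $N=\lceil4T\ln\frac1\varepsilon\rceil$. With probability at least $\frac12$, the algorithm stops within $N$ calls and its output satisfies (15). Since $f_U(0)\le\kappa\mu/2$ and $\min f_U=0$, averaging over $U$ gives
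$$\varepsilon\,\frac{\kappa\mu}2\ge\frac12\cdot\frac\mu2\cdot\frac{\rho^{2N}}4 .$$
Taking logarithms and letting $\varepsilon\to0$ yields $8T\ln(1/\rho)\ge1$. By (12), $T\ge\kappa^{1/\beta}/72$. Finally,
$$\frac1\beta=\frac\pi{2\pi-2\arcsin\alpha}\ge\frac12+\frac\alpha{2\pi}.\qquad\square$$
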